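# Limits of *p*-regular directions: a criterion for smooth tangency at singularities of finite corank

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a $C^r$ mapping between real Banach spaces, degenerate at a zero $x^*$, with principal part $Q$ of order $p$, where $2\le p<r<\infty$. We ask when a nonzero vector $h$ is tangent to $C^k$ arcs in the null set of every $C^r$ mapping with this principal part. If $Q'(h)$ has finite corank and $r/2<k<r$, this happens if and only if $h$ is a limit of regular zeros of $Q$. If $Q'(h)$ is Fredholm, the condition can be expressed by a finite chain of vectors and yields a single solution curve. For $p=2$, in arbitrary Banach spaces, we obtain the tangency asserted by Bednarczuk and Tretyakov for modified 2-regular mappings from a subset of their conditions. For chains of length $q\ge2$, we raise the order of tangency from $1+1/(2q)$ to the sharp value $3/2$.

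**Keywords** Tangent cone · Degenerate mapping · *p*-regularity · Regular zero · Jordan chain · Optimality conditions

**Mathematics Subject Classification** 47J07 · 46N10 · 58C15 · 90C30

## 1 Introduction

Optimality conditions for the problem

$$\min\varphi(x)\quad\text{subject to}\quad F(x)=0,\tag{1.1}$$

where $F:X\to Y$ acts between Banach spaces, depend on the directions in which the feasible set $M=F^{-1}(0)$ leaves a point $x^*\in M$. These directions form the tangent cone

$$TM(x^*)=\{h\in X\mid \operatorname{dist}(x^*+th,M)=o(t),\ t\downarrow0\}.$$

By Lusternik's theorem this cone is $\operatorname{Ker}F'(x^*)$ when $F'(x^*)$ is onto. In the degenerate case, $F'(x^*)$ is replaced by a polynomial $Q$, the principal part of $F$. Every regular zero of $Q$ is a tangent direction; see Tretyakov (1984), Avakov (1985) and Brezhneva and Tretyakov (2007).

Bednarczuk and Tretyakov (2017, Theorem 3.5) treated certain singular zeros $h_1$ of $Q$ for $p=2$. They add vectors $h_2,\dots,h_q$, impose surjectivity of a modified 2-factor operator together with a system of bilinear relations, and obtain feasible points $x^*+th_1+O(t^{1+1/(2q)})$. They point out that this describes only part of the tangent cone.

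Further sufficient conditions for solvability have appeared since. Arutyunov (2019) constructs smooth curves in a level set issuing from an abnormal point. Weighted truncations are used in Arutyunov (2021) and Arutyunov and Zhukovskiy (2023), and Roubal (2026) derives anisotropic covering from a regular zero of $Q$. Closest to our work are the papers of Stiefenhofer (2019, 2023), which extend to Banach spaces the theorem of Tougeron (1972) on correcting an approximate solution curve. The necessary and sufficient condition of Kuo (1972) concerns the topological type of the whole null set, rather than a single direction.

We give a necessary and sufficient condition for a single direction. Suppose that $h\ne0$, that $Q'(h)$ has finite corank, and that $r/2<k<r$. Theorem 3.4 states that $h$ is tangent to $C^k$ arcs of solutions for all $C^r$ remainders exactly when $h$ is a limit of regular zeros of $Q$.

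That such limits lie in the ordinary cone $TM(x^*)$ follows at once from the classical results, since this cone is closed. The main new point is the converse. It shows that no other condition on the principal part can guarantee smooth solution arcs in further directions of finite corank, even if almost half of the derivatives may be lost.

For $p=2$, Theorem 3.10 shows that the directions of Bednarczuk and Tretyakov satisfy our condition and that their chains can be shortened to length two. It also shows that the sharp order of tangency is $3/2$, whatever the length $q\ge2$. In Sect. 3.3 we show that their statement for $p\ge3$ fails as formulated. Section 4 contains a multiplier rule for (1.1).

## 2 Elements of *p*-regularity

Throughout, $X$ and $Y$ are real Banach spaces, $p\ge2$ and $r\ge p+1$ are integers, and $F$ is of class $C^r$ near $x^*$. We fix a decomposition $Y=Y_1\oplus\dots\oplus Y_p$ into closed subspaces, with projections $P_i$, such that the components $F_i=P_iF$ satisfy

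$$F_i^{(j)}(x^*)=0,\qquad 0\le j<i.\tag{2.1}$$

The usual decomposition of *p*-regularity theory has this property. Put

$$Q(u)=\sum_{i=1}^p\frac1{i!}F_i^{(i)}(x^*)[u]^i,\qquad D_t=\sum_{i=1}^pt^iP_i .$$

We call $Q$ the *principal part* of $F$. For $t\neq0$,

$$Q(tu)=D_tQ(u),\qquad Q'(tu)=t^{-1}D_tQ'(u).\tag{2.2}$$

Up to positive factors in its components, $Q'(u)$ is the *p*-factor operator. Thus $F$ is *p*-regular along $u$ exactly when $Q'(u)$ is onto.

**Definition 2.1** A zero of a mapping is *regular* if the derivative there is onto. We write $H=Q^{-1}(0)$ and denote by $H^{\rm reg}$ the set of regular zeros of $Q$. The class $\mathcal F^r(Q)$ consists of all $C^r$ mappings $G$, defined near $x^*$, which satisfy (2.1) and have principal part $Q$. The null set of $G$ is denoted by $M_G$.

For $G\in\mathcal F^r(Q)$, put $R(x)=G(x^*+x)-Q(x)$ and $E(t,u)=D_t^{-1}R(tu)$. Then

$$D_t^{-1}G(x^*+tu)=Q(u)+E(t,u).\tag{2.3}$$

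The derivatives of $P_iR$ of orders $0,\dots,i$ vanish at $0$. Taylor's formula therefore gives, as $t\downarrow0$ and uniformly for bounded $u$,

$$\partial_u^jE(t,u)=O(t)\quad(0\le j\le r),\qquad t\,\partial_tE(t,u)=O(t).\tag{2.4}$$

In particular, $TM_G(x^*)\subset H$.

For $A\in\mathcal L(X,Y)$ let $m(A)=\inf_{\|\lambda\|=1}\|A^*\lambda\|$. This function of $A$ is 1-Lipschitz, and it is positive exactly when $A$ is onto. We use the theorem of Graves (1950) in the following form.

**Lemma 2.2** *Let $m(A)\ge\mu>0$. Suppose that $\Phi-A$ is Lipschitz with constant $\mu/4$ on the closed ball $B_\delta(u_0)$, and that $\|\Phi(u_0)\|<\mu\delta/4$. Then $\Phi$ has a zero $u$ with*

$$\|u-u_0\|\le4\|\Phi(u_0)\|/\mu .$$

*If $\Phi$ is differentiable, then $m(\Phi'(u))\ge3\mu/4$. If, moreover, $A$ is invertible, then so is $\Phi'(u)$, and $u$ is the only zero in the ball.*

*Proof* Choose $u_{n+1}=u_n-\xi_n$ with $A\xi_n=\Phi(u_n)$ and $\|\xi_n\|\le2\|\Phi(u_n)\|/\mu$. Each step at least halves the residual, so the iterates stay in the ball and converge to a zero with the stated bound. The other assertions follow from the Lipschitz bound. □

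## 3 Limits of *p*-regular directions and description of the smooth tangent cone

**Example 3.1** Let $p=2$, $Y=Y_2=\mathbb R^2$, $x^*=0$ and

$$Q(x_0,\dots,x_3)=(x_0x_2-x_1^2,\ x_1x_2-x_3^2),\qquad h=(1,0,0,0).$$

The operator $Q'(h)$ has rank one. We shall see in Example 3.11 that no modified 2-regular chain starts at $h$. However, $h$ is the limit of the regular zeros $(1,s^2,s^4,s^3)$ as $s\downarrow0$.

**Definition 3.2** Let $k\ge1$. A vector $h$ belongs to the *smooth tangent cone* $T^kM(x^*)$ if, for every $\varepsilon>0$ and all sufficiently small $\tau>0$, there is a $C^k$ arc $x:[\tau,2\tau]\to M$ with

$$\|x(t)-x^*-th\|\le\varepsilon t,\qquad\|x'(t)-h\|\le\varepsilon .$$

This set is closed and is contained in $TM(x^*)$. It contains $x'(0)$ whenever $x:[0,t_0]\to M$ is a $C^1$ curve which starts at $x^*$ and is $C^k$ for $t>0$.

**Definition 3.3** Vectors $h_1,\dots,h_q$ form a *regular chain* for $Q$ if there are an integer $\kappa\ge0$ and a constant $c>0$ such that $h(s)=\sum_js^{j-1}h_j$ satisfies, for small $s>0$,

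$$m\big(Q'(h(s))\big)\ge cs^\kappa,\qquad Q(h(s))=O(s^{2\kappa+1}).$$

This is a condition of the type used by Tougeron and Stiefenhofer, imposed here on $Q$ alone.

**Theorem 3.4** *Let $p\ge2$, $p+1\le r<\infty$ and $h\in H\setminus\{0\}$.*

1. *If $h\in\operatorname{cl}H^{\rm reg}$, then $h\in T^{r-1}M_G(x^*)$ for every $G\in\mathcal F^r(Q)$.*

2. *Suppose that $\operatorname{Im}Q'(h)$ has finite codimension, and let $k$ be an integer with $r/2<k<r$. Then*
$$h\in T^kM_G(x^*)\ \text{ for every }G\in\mathcal F^r(Q)\quad\Longleftrightarrow\quad h\in\operatorname{cl}H^{\rm reg}.$$

3. *Suppose that $Q'(h)$ is Fredholm. Then the following are equivalent:*
   - *(a) $h\in\operatorname{cl}H^{\rm reg}$;*
   - *(b) there is a regular chain with $h_1=h$;*
   - *(c) for every $G\in\mathcal F^r(Q)$ there is a $C^1$ curve $x:[0,t_0]\to M_G$, of class $C^r$ for $t>0$, with $x(0)=x^*$ and $x'(0)=h$.*

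   *In (c) one can arrange that $x'(t)=h+O(t^\theta)$, where $\theta>0$ depends only on $Q$ and $h$.*

Since $r\ge3$, the value $k=r-1$ is always admissible. For $p=2$ and $C^3$ mappings, which is the setting of Bednarczuk and Tretyakov, part 2 concerns $C^2$ arcs.

If $\operatorname{Im}F'(x^*)$ has finite codimension, then $Q'(h)-F'(x^*)$ has finite rank for every $h$. Part 2 then applies to all nonzero $h\in H$ and gives the following description.

**Corollary 3.5** *Suppose that $\operatorname{Im}F'(x^*)$ has finite codimension and $r/2<k<r$. Then*

$$\bigcap_{G\in\mathcal F^r(Q)}T^kM_G(x^*)=\{0\}\cup\operatorname{cl}H^{\rm reg}.$$

*In particular, $T^kM_G(x^*)=TM_G(x^*)=H$ for all $G\in\mathcal F^r(Q)$ if and only if every nonzero element of $H$ is a limit of regular zeros.*

The converse in part 2 does not hold for the ordinary tangent cone.

**Example 3.6** Let $Q=(x_0x_2-x_1^2,\ x_1x_2)$ and $h=(1,0,0)$. The zeros near $h$ lie on the $x_0$-axis and are all singular. For any $G\in\mathcal F^3(Q)$, put $u=(1,u_1,u_2)$ in (2.3). The first equation gives $u_2=u_1^2+O(t)$, continuously in $u_1$. The second becomes $u_1^3+O(t)=0$, which has a root $u_1=O(t^{1/3})$. Hence $h\in TM_G(x^*)$ for every such $G$.

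### 3.1 Arbitrary *p*

The converse in Theorem 3.4 follows from a result which needs no homogeneity.

**Theorem 3.7** *Let $f$ be a $C^\infty$ mapping from a neighbourhood of $x^*$ to $Y$. Let $h\in X$ and $\ell\in X^*$ satisfy $\ell(h)=1$. Suppose that $N\subset Y$ is a finite-dimensional subspace such that*

$$\operatorname{Im}f'(x^*+tu)+N=Y\tag{3.1}$$

*for all small $t>0$ and all $u$ near $h$. Then there is $\rho\in C^r(\mathbb R,N)$ with the following properties.*

1. *$\rho^{(j)}(t)=O(|t|^n)$ as $t\to0$, for all $j\le r$ and all $n$.*
2. *Put $G(x)=f(x)+\rho(\ell(x-x^*))$. If $h\in T^kM_G(x^*)$ for some $k>r/2$, then $f$ has regular zeros $x^*+t_nu_n$ with $t_n\downarrow0$ and $u_n\to h$.*

We need two lemmas. The first is a form of the alternative between a bound on the inverse and a long Jordan chain. Its proof uses the successive projections of Magnus (1976).

**Lemma 3.8** *Let $A(s)\in\mathcal L(X,Y)$ be $C^\infty$ near $s=0$, let $\operatorname{Im}A(0)$ have finite codimension, and let $k\ge1$. Then at least one of the following holds:*

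- *(i) $m(A(s))\ge cs^{k-1}$ for some $c>0$ and all small $s>0$;*
- *(ii) there is a $Y^*$-valued polynomial $\lambda(s)$ with $\lambda(0)\ne0$ and $A(s)^*\lambda(s)=O(s^k)$.*

*Proof* Put $S_0(s)=A(s)^*$. The operator $S_0(0)$ has closed range and finite-dimensional kernel. Given a smooth family $S_j$ with these two properties at $0$, let $\Pi_j$ be a bounded projection of $Y^*$ onto $K_j=\operatorname{Ker}S_j(0)$, and set

$$W_j(s)=I-\Pi_j+s^{-1}\Pi_j,\qquad S_{j+1}(s)=S_j(s)W_j(s).$$

Since $S_j(0)\Pi_j=0$, the family $S_{j+1}$ extends smoothly to $0$, with

$$S_{j+1}(0)=S_j(0)+S_j'(0)\Pi_j .$$

This is a finite-rank perturbation of $S_j(0)$, so the construction continues.

The projection $\Pi_j$ is injective on $K_{j+1}$. Indeed, if $\nu\in K_{j+1}$ and $\Pi_j\nu=0$, then $S_j(0)\nu=0$, and so $\nu=\Pi_j\nu=0$.

Suppose that $K_j=\{0\}$ for some $j\le k-1$. Then $S_j(s)$ is uniformly bounded below for small $s$. Writing an arbitrary $\lambda\in Y^*$ as $W_0(s)\cdots W_{j-1}(s)\nu$, we get

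$$\|S_0(s)\lambda\|=\|S_j(s)\nu\|\ge c_1\|\nu\|\ge c_2s^j\|\lambda\|.$$

This gives (i).

Otherwise choose $0\ne\nu\in K_{k-1}$ and put $\lambda(s)=s^{k-1}W_0(s)\cdots W_{k-2}(s)\nu$. This is a polynomial with $\lambda(0)=\Pi_0\cdots\Pi_{k-2}\nu\ne0$, and

$$S_0(s)\lambda(s)=s^{k-1}S_{k-1}(s)\nu=O(s^k).\qquad\square$$

Choose a smooth 1-periodic function $\eta:\mathbb R\to N$ with $\eta(0)=0$ whose values span $N$. Define

$$y(s)=s^{r+1/2}\eta(\log s)\quad(s>0),\qquad y(s)=0\quad(s\le0).\tag{3.2}$$

Then $y\in C^r(\mathbb R,N)$, and $y(e^{-n})=0$ for all integers $n$.

**Lemma 3.9** *Let $k>r/2$ and let $z:[0,s_0]\to X$ be of class $C^k$. Suppose that $f$ is $C^\infty$ near $z(0)$, that $\operatorname{Im}f'(z(0))+N=Y$, and that $f(z(s))=b\,y(s)$ for a real constant $b\ne0$. Then $f'(z(s))$ is onto for all small $s>0$.*

*Proof* Let $\pi$ be the Taylor polynomial of $z$ at $0$ of degree $k-1$, so that $z(s)-\pi(s)=O(s^k)$. Apply Lemma 3.8 to $A(s)=f'(\pi(s))$. In case (i),

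$$m\big(f'(z(s))\big)\ge cs^{k-1}-O(s^k)>0$$

for small $s>0$, as required.

We show that case (ii) cannot occur. We have

$$f(z(s))=f(\pi(s))+A(s)\big(z(s)-\pi(s)\big)+O(s^{2k}).$$

Pairing with $\lambda(s)$ makes the middle term $O(s^{2k})$ as well. Since $2k\ge r+1$,

$$\psi(s):=\langle\lambda(s),f(\pi(s))\rangle=b\,s^{r+1/2}\langle\lambda(s),\eta(\log s)\rangle+O(s^{r+1}).$$

The function $\psi$ is $C^\infty$ near $0$ and is $O(s^{r+1/2})$ as $s\downarrow0$. Its Taylor coefficients up to order $r$ therefore vanish, and $\psi(s)=O(s^{r+1})$. Consequently,

$$\langle\lambda(s),\eta(\log s)\rangle=O(s^{1/2}).$$

Taking $s=e^{a-n}$ and letting $n\to\infty$ gives $\langle\lambda(0),\eta(a)\rangle=0$ for every real $a$. Thus $\lambda(0)$ annihilates $N$. By (ii), it also annihilates $\operatorname{Im}f'(z(0))$. Hence $\lambda(0)=0$, a contradiction. □

*Proof of Theorem 3.7* Let $\chi$ be a smooth function, equal to $1$ near $0$ and supported in $(-1/4,1/4)$. With $\tau_j=2^{-j}$, put

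$$\rho(t)=\sum_{j\ge1}2^{-j^2}(\chi y)(t/\tau_j-1).$$

The supports of the terms lie in the disjoint intervals $[\tau_j,5\tau_j/4]$. The derivatives of the $j$-th term up to order $r$ are $O(2^{-j^2+rj})$. So $\rho\in C^r$, and property 1 holds.

Suppose that $h\in T^kM_G(x^*)$. Take $\varepsilon>0$ so small that $\varepsilon\|\ell\|<1/8$ and (3.1) holds for $\|u-h\|\le\varepsilon$. For large $j$, let $x$ be an arc from Definition 3.2 with $\tau=2\tau_j/3$.

The function $\ell(x(t)-x^*)$ has derivative at least $7/8$. It is at most $3\tau_j/4$ at the left endpoint and at least $7\tau_j/6$ at the right endpoint. A part of the arc can therefore be reparametrized as a $C^k$ curve $z$ with

$$\ell(z(s)-x^*)=\tau_j(1+s),\qquad0\le s\le s_0 .$$

For small $s_0$, the equation $G(z(s))=0$ reads $f(z(s))=-2^{-j^2}y(s)$. By Lemma 3.9, $z(e^{-n})$ is a regular zero of $f$ for large $n$. It has the form $x^*+tu$ with $0<t\le2\tau$ and $\|u-h\|\le\varepsilon$. Since $\varepsilon$ and $\tau$ can be taken arbitrarily small, property 2 follows. □

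*Proof of Theorem 3.4*

**Part 1.** The smooth tangent cone is closed, so it suffices to treat a regular zero $u_0$ of $Q$. Put

$$\mathcal X=C^{r-1}([1,2],X),\qquad\mathcal Y=C^{r-1}([1,2],Y).$$

A surjective bounded operator between Banach spaces has a continuous, possibly nonlinear, right inverse (Bartle and Graves 1952). Hence $A=Q'(u_0)$, acting pointwise, maps $\mathcal X$ onto $\mathcal Y$: one lifts the derivative of order $r-1$ and the initial values, and then integrates.

Define $\Phi_\tau$ on the unit ball of $\mathcal X$ by

$$\Phi_\tau(w)(s)=Q(u_0+w(s))+E(\tau s,u_0+w(s)).$$

The first term is a continuous polynomial from $\mathcal X$ to $\mathcal Y$ which vanishes at $0$ and has linear part $A$. Its difference from $A$ has an arbitrarily small Lipschitz constant on a sufficiently small ball.

For the second term, note that $E(\tau s,u)=D_s^{-1}E(\tau,su)$. By (2.4), its derivatives in $(s,u)$ up to order $r$ are $O(\tau)$ for $1\le s\le2$ and bounded $u$. By the chain rule and the mean value theorem, this term has norm and Lipschitz constant $O(\tau)$ as a mapping into $\mathcal Y$.

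Lemma 2.2 now gives a zero $w_\tau$ with $\|w_\tau\|_{\mathcal X}=O(\tau)$. The arc

$$x(t)=x^*+t\big(u_0+w_\tau(t/\tau)\big),\qquad\tau\le t\le2\tau,$$

lies in $M_G$. It satisfies $x(t)-x^*-tu_0=O(\tau t)$ and $x'(t)=u_0+O(\tau)$.

**Part 2.** Sufficiency follows from part 1. For necessity, choose a finite-dimensional complement $N_0$ of $\operatorname{Im}Q'(h)$ and put $N=\sum_iP_iN_0$. Surjectivity is an open property, so $\operatorname{Im}Q'(u)+N=Y$ for $u$ near $h$. Since $D_tN=N$, (2.2) shows that $f(x)=Q(x-x^*)$ satisfies (3.1).

The mapping $G$ from Theorem 3.7 belongs to $\mathcal F^r(Q)$. If $h\in T^kM_G(x^*)$, then $Q$ has regular zeros $t_nu_n$ with $t_n>0$ and $u_n\to h$. By (2.2), $u_n\in H^{\rm reg}$.

**Part 3.** The implication (c)⇒(a) follows from part 2 with $k=r-1$.

For (b)⇒(a), apply Lemma 2.2 to $Q$ at $h(s)$, with $A=Q'(h(s))$, $\mu=cs^\kappa$ and $\delta=c's^\kappa$, where $c'$ is small. It gives a regular zero at distance $O(s^{\kappa+1})$ from $h(s)$.

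Now assume (a). Write $X=X_0\oplus K$ and $Y=Y_0\oplus N_0$, where $K=\operatorname{Ker}Q'(h)$ and $Y_0=\operatorname{Im}Q'(h)$. By the analytic implicit function theorem, the $Y_0$-component of $Q(h+\xi+\zeta)=0$ determines $\zeta=\zeta(\xi)\in X_0$ for small $\xi\in K$. The remaining equation is

$$g(\xi):=Q(h+\xi+\zeta(\xi))=0,$$

where $g$ is an analytic mapping between the finite-dimensional spaces $K$ and $N_0$. Its derivative is the Schur complement of the invertible block $X_0\to Y_0$ of $Q'$. Regular zeros of $g$ therefore correspond to regular zeros of $Q$ near $h$.

The regular zeros of $g$ form a semianalytic set with $0$ in its closure. By the curve selection lemma (Łojasiewicz 1965), there is an analytic curve $\xi(s)$ with $\xi(0)=0$ which lies in this set for $s>0$. Put $u(s)=h+\xi(s)+\zeta(\xi(s))$.

Choose a subspace $K_1\subset K$ on which $g'(\xi(s))$ is bijective for one small $s>0$. The determinant of this restriction is analytic in $s$ and vanishes at $0$ to some finite order $\kappa\ge0$. Put $X_1=X_0\oplus K_1$. Cramer's rule and block elimination give, for small $s>0$,

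$$Q(u(s))=0,\qquad\big\|\big(Q'(u(s))|_{X_1}\big)^{-1}\big\|\le Cs^{-\kappa}.\tag{3.3}$$

The Taylor polynomial of $u$ of degree $2\kappa$ differs from $u$ by $O(s^{2\kappa+1})$. By (3.3), its coefficients form a regular chain. This proves (b).

To prove (c), put $\theta=1/(2\kappa+1)$ and $s=t^\theta$. Consider

$$\Phi_t(w)=Q(u(s)+w)+E(t,u(s)+w),\qquad w\in X_1 .$$

We have $\Phi_t(0)=O(s^{2\kappa+1})$ and $\Phi_t'(w)-Q'(u(s))|_{X_1}=O(\|w\|+t)$. Lemma 2.2 applies with $\mu=s^\kappa/C$ and $\delta=c's^\kappa$. It gives a unique zero $w(t)$ in this ball, with

$$w(t)=O(s^{\kappa+1}),\qquad\|\Phi_t'(w(t))^{-1}\|=O(s^{-\kappa}).$$

By uniqueness and the implicit function theorem, $w$ is $C^r$ for $t>0$. Differentiation gives

$$\Phi_t'(w)\,tw'=-t\,\partial_tE-\big(Q'(u(s)+w)+\partial_uE\big)\,\theta s\,u'(s).$$

Since $Q'(u(s))u'(s)=0$, the right side is $O(t+\|w\|)=O(s^{\kappa+1})$. Hence $tw'(t)=O(s)$. The curve $x(t)=x^*+t(u(s)+w(t))$ lies in $M_G$ and satisfies $x'(t)=h+O(t^\theta)$. With $x(0)=x^*$, it has all the properties in (c). □

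### 3.2 Case *p* = 2

Let $q\ge2$, and let $Y_2=Y_1^2\oplus\dots\oplus Y_q^2$ be a decomposition into closed subspaces. Write $L=F'(x^*)$, and let $B_i$ be the $Y_i^2$-component of $F''(x^*)$. For nonzero vectors $h_1,\dots,h_q$ we assume that

$$B_i[h_j,\cdot\,]=0\quad(j<i),\qquad\Psi:=L+\sum_{i=1}^qB_i[h_i,\cdot\,]\ \text{ is onto},\tag{3.4}$$

$$Lh_j=0\quad(1\le j\le q),\qquad B_i[h_i,h_j]=0\quad(1\le i\le j\le q).\tag{3.5}$$

Modified 2-regularity in the sense of Bednarczuk and Tretyakov (2017) implies (3.4). Indeed, their construction places $\operatorname{Im}F''(x^*)h_j$ in $Y_1\oplus Y_1^2\oplus\dots\oplus Y_j^2$, and $\Psi$ is their modified 2-factor operator. Besides $Lh_j=0$, their theorem requires $B_i[h_j,h_l]=0$ whenever $j,l\ge i$ and $j+l\le q+i$. Condition (3.5) keeps only the relations with $j=i$.

**Theorem 3.10** *Let $X,Y$ be arbitrary real Banach spaces, let $p=2$, and assume (3.4) and (3.5).*

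1. *We have $h_1\in\operatorname{cl}H^{\rm reg}$. Moreover, (3.4) and (3.5) hold for some chain $h_1,v_0$ of length two, with last summand $Z=Y_2^2\oplus\dots\oplus Y_q^2$.*

2. *For every $G\in\mathcal F^3(Q)$,*
$$\operatorname{dist}(x^*+th_1,M_G)=O(t^{3/2}).$$
*If $X$ is a Hilbert space or $\dim Y<\infty$, then $M_G$ contains a $C^1$ curve starting at $x^*$, of class $C^3$ for $t>0$, with $x'(t)=h_1+O(t^{1/2})$.*

3. *If $Z\neq\{0\}$, there are a cubic polynomial $G\in\mathcal F^3(Q)$ and $c>0$ such that $\operatorname{dist}(x^*+th_1,M_G)\ge ct^{3/2}$ for all small $t>0$.*

The proof lifts regular zeros from successively reduced quadratic mappings. A similar induction is used in the second-order theory of Agrachev and Sachkov (2004, Chap. 20).

*Proof* For $1\le n\le q$, put

$$Q_n(v)=Lv+\sum_{i<n}B_i[h_i,v]+\frac12\sum_{i\ge n}B_i[v,v].$$

Then $Q_1=Q$, $Q_q(h_q)=0$ and $Q_q'(h_q)=\Psi$. For $n<q$ and $\sigma>0$, let $\Delta_{n,\sigma}$ multiply $Y_1\oplus Y_1^2\oplus\dots\oplus Y_n^2$ by $\sigma$ and the other summands by $\sigma^2$. Expanding and using (3.4) and (3.5), we obtain

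$$Q_n(h_n+\sigma v)=\Delta_{n,\sigma}\Big(Q_{n+1}(v)+\frac\sigma2B_n[v,v]\Big).\tag{3.6}$$

Together with Lemma 2.2, this gives the following statement.

$(\ast)$ If $\bar v$ is a regular zero of $Q_{n+1}$, then for small $\sigma>0$ there are regular zeros $h_n+\sigma v(\sigma)$ of $Q_n$ with $v(\sigma)\to\bar v$.

By downward induction, each $h_n$ is a limit of regular zeros of $Q_n$. In particular, $h_1\in\operatorname{cl}H^{\rm reg}$, and $Q_2$ has a regular zero $v_0\ne0$. The identity $Q_2(v_0)=0$ and the surjectivity of $Q_2'(v_0)$ are exactly the conditions on $v_0$ required in part 1.

For part 2, put $\sigma=a\sqrt t$, where the constant $a>0$ is chosen below. By (2.3) and (3.6), the equation $G(x^*+t(h_1+\sigma v))=0$ is equivalent to

$$\Phi_t(v):=Q_2(v)+\frac\sigma2B_1[v,v]+\Delta_{1,\sigma}^{-1}E(t,h_1+\sigma v)=0 .$$

Let $\mu=m(Q_2'(v_0))$, and fix $\delta>0$ such that $\|Q_2'(v)-Q_2'(v_0)\|\le\mu/8$ on $B_\delta(v_0)$. For small $t$ with $\sigma\le1$, (2.4) gives on this ball

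$$\|\Phi_t(v_0)\|\le C(\sigma+a^{-2}),\qquad\|\Phi_t'(v)-Q_2'(v)\|\le C(\sigma+t/\sigma),$$

with $C$ independent of $a$. Choose $a$ so that $Ca^{-2}<\mu\delta/8$. For all small $t$, Lemma 2.2 gives a zero $v(t)\in B_\delta(v_0)$. Thus

$$x(t)=x^*+th_1+at^{3/2}v(t)\in M_G .$$

If $X$ is a Hilbert space or $\dim Y<\infty$, we repeat the argument with $v-v_0$ restricted to a closed complement of $\operatorname{Ker}Q_2'(v_0)$. Then $v(t)$ is unique and is $C^3$ for $t>0$. By (2.4), $t\,\partial_t\Phi_t$ is bounded, so $tv'(t)$ is bounded. This gives $x'(t)=h_1+O(t^{1/2})$.

For part 3, choose $b\in Z$ and $\lambda\in Y^*$ such that $\lambda$ vanishes on $Y_1\oplus Y_1^2$ and $\langle\lambda,b\rangle=1$. Choose $\ell\in X^*$ with $\ell(h_1)=1$, and put $G(x^*+x)=Q(x)+\ell(x)^3b$. If $G(x^*+t(h_1+v))=0$, then by (3.4)

$$\frac12\sum_{i\ge2}\langle\lambda,B_i[v,v]\rangle+t\,(1+\ell(v))^3=0 .$$

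For small $t$ this forces $\|v\|\ge c\sqrt t$. □

**Example 3.11** (Continuation of Example 3.1) Put $G=Q-(0,x_0^3)$. A zero of $G$ with $x_0>0$ satisfies $x_1^3=x_0x_3^2+x_0^4$, so $x_1\ge x_0^{4/3}$. Hence $\operatorname{dist}(th,M_G)\ge ct^{4/3}$ for small $t$. By Theorem 3.10, no chain starting at $h$ satisfies (3.4) and (3.5). Thus Theorem 3.4 covers strictly more directions than the theorem of Bednarczuk and Tretyakov.

### 3.3 Case *p* ≥ 3

Theorem 3.11 of Bednarczuk and Tretyakov (2017), whose proof is omitted there, concerns mappings whose derivatives of order less than $p$ vanish at $x^*$. It asserts that $h_1\in TM(x^*)$ if the modified *p*-factor operator along $h_1,h_2$ is onto and annihilates $h_1$ and $h_2$. These conditions are not sufficient.

**Example 3.12** Let $p=3$, $x^*=0$, $h_1=e_0$, $h_2=e_1$ and

$$F(x_0,\dots,x_4)=\big(x_0^2x_2-x_0x_1^2,\ \ x_0x_1x_3,\ \ x_1^2x_4+x_0x_4^2+x_0x_2^2+x_0^4\big).$$

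Then

$$F'''(0)[h_1,h_1,\xi]=(2\xi_2,0,0),\qquad F'''(0)[h_1,h_2,\xi]=(-2\xi_1,\xi_3,0).$$

The three subspaces in their construction can therefore be taken to be the coordinate axes. The modified 3-factor operator is $\xi\mapsto(2\xi_2,\xi_3,2\xi_4)$, which is onto and annihilates $h_1$ and $h_2$.

However, for $x_0>0$ the first equation gives $x_1^2=x_0x_2$. The third component then equals

$$x_0\,(x_2^2+x_2x_4+x_4^2+x_0^3)>0 .$$

Hence $h_1\notin TM(0)$. Theorem 3.4 supplies a valid condition for every $p$.

## 4 Degenerate optimization problems

We return to problem (1.1). The multiplier rule of Bednarczuk and Tretyakov (2017, Theorem 4.3) also holds under the smaller set of relations (3.5).

**Theorem 4.1** *Let $F\in\mathcal F^r(Q)$, let $x^*$ be a local solution of (1.1), and let $\varphi$ be Fréchet differentiable at $x^*$. Then $\varphi'(x^*)$ vanishes on $\operatorname{cl}H^{\rm reg}$. If $p=2$ and (3.4), (3.5) hold, there is $\lambda\in Y^*$ such that*

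$$\varphi'(x^*)+\Psi^*\lambda=0 .$$

*Proof* The functional $\varphi'(x^*)$ is nonnegative on $TM(x^*)$, which contains $H^{\rm reg}$. By (2.2), $H^{\rm reg}=-H^{\rm reg}$. This proves the first assertion.

Suppose that $\varphi'(x^*)$ vanishes on the regular zeros of $Q_n$, where $n<q$. Let $\bar v$ be a regular zero of $Q_{n+1}$. By $(\ast)$, the functional vanishes at $h_n+\sigma v(\sigma)$ for all small $\sigma>0$. It therefore vanishes at $h_n$, then at $v(\sigma)$, and finally at $\bar v$. By induction, it vanishes on all regular zeros of $Q_q$, including $h_q$.

For $\xi\in\operatorname{Ker}\Psi$, Lemma 2.2 gives regular zeros $h_q+\sigma\xi+O(\sigma^2)$ of $Q_q$. Hence $\varphi'(x^*)\xi=0$. Since $\Psi$ is onto, the annihilator of its kernel is $\operatorname{Im}\Psi^*$. □

## 5 Conclusions

For nonzero directions of finite corank, the principal part forces the existence of tangent $C^k$ solution arcs for all $C^r$ remainders, with $r/2<k<r$, exactly when the direction is a limit of its regular zeros. In the Fredholm case, these directions are detected by finite chains and are velocities of single solution curves. The directions supplied by modified 2-regularity form, in general, a proper subset. For them, chains of length two suffice, and the order of tangency $3/2$ is sharp unless the direction is already 2-regular.

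The converse concerns smooth arcs and fails for the ordinary tangent cone, as Example 3.6 shows. We have not determined whether the bound $k>r/2$ can be lowered, or whether the converse holds for $C^\infty$ remainders or in infinite corank.
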